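# The Label Complexity of Safe Neural Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel (NTK) selective sampler of Awasthi, Dann, Gentile, Sekhari and Wang skips a label only when it can certify its own prediction. We call such samplers *safe*, and determine how many labels they need on each individual input sequence and target, uniformly in depth and dimension. The answer is a covering cost of the inputs, in which the network appears only as a scale. A nearest-neighbor rule attains this cost, up to a logarithmic factor in the number of labels and a factor $O((\log T)^{1/4})$ in the complexity parameter $S$. The lower bound extends to samplers that may err on $k$ unqueried rounds, and an example shows that its dependence on $k$ and on $\log T$ is optimal. We also show that, in the known label bound governed by $L_H(L_H+S^2)$, the product $L_HS^2$ is necessary for safe samplers while $L_H^2$ is not. Finally, safe samplers do not recover the parametric rates on linear targets.

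## 1 Introduction

A selective sampler reads a stream of $T$ instances, predicts their labels, and pays for each label it asks to see. The classical way to save labels is to query only when the data collected so far leave the correct prediction in doubt [9, 11]. This design comes with a valuable promise: with high probability, every prediction that nobody checks is Bayes optimal.

Awasthi et al. [1] carried this design over to wide ReLU networks. Their guarantees involve the NTK complexity $S$ of the target on the observed inputs and the log-determinant $L_H$ of the NTK matrix. Under low noise with exponent $\alpha$, and up to logarithms, their sampler queries
$$\bigl(L_H(L_H+S^2)\bigr)^{\frac{\alpha}{\alpha+2}}\,T^{\frac{2}{\alpha+2}}\tag{1}$$
labels. Their motivation is that classical non-parametric methods, which average labels locally, suffer from the curse of dimensionality, whereas a network might exploit favorable data. A minimax analysis cannot test this hope, because it says nothing about favorable data. We therefore ask: *On which data can an NTK sampler certify its predictions with fewer labels than local averaging?*

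Up to logarithmic factors in the labels and in $S$, there are no such data. We prove a lower bound that holds for every safe sampler, input sequence and target (Theorem 1), and match it with a nearest-neighbor rule (Theorem 2). The same rule satisfies (1), up to logarithms, without the term $L_H^2$. On linear targets in $\mathbb R^d$ with $\alpha=1$, safe samplers can need about $T^{1-1/(2d)}$ labels, against the parametric $T^{2/3}$ (Corollary 1).

We then weaken the promise. Tolerating $k$ unchecked mistakes gains at most a factor of order $\sqrt k$ in $S$ and $k$ in labels (Theorem 3), and both gains occur (Theorem 4). In the worst case, the product $L_HS^2$ in (1) must be paid even if polynomially many such mistakes are tolerated (Theorem 5).

## 2 Preliminaries and Notation

We use the model of [1]. The instances $x_1,\dots,x_T$, with $T\ge3$, are unit vectors in $\mathbb R^d$. Given the instances, the labels are independent, with
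$$\mathbb P(y=1\mid x)=h((x,0)),\qquad \mathbb P(y=-1\mid x)=h((0,x)).$$
We call $h$ the target. The signed margin is $\Delta(x)=h((x,0))-\frac12$, and $\Delta_t=\Delta(x_t)$.

In round $t$ the sampler predicts $a_t\in\{\pm1\}$ and chooses $I_t\in\{0,1\}$. It sees $y_t$ only if $I_t=1$. We write
$$N_T=\sum_t I_t,\qquad R_T=\sum_t 2|\Delta_t|\,\mathbf 1\{a_t\Delta_t<0\},\qquad T_\epsilon=\#\{t:|\Delta_t|\le\epsilon\}.$$
A distribution has low noise with exponent $\alpha$ if $\mathbb P(|\Delta(x)|<\epsilon)\le c\,\epsilon^\alpha$ for all $\epsilon\in(0,\frac12)$. For the target on which labels are counted we assume that all $\Delta_t\neq0$, as happens almost surely when $\alpha>0$.

Let $\kappa(u)=\frac1\pi\bigl(\sqrt{1-u^2}+(\pi-\arccos u)u\bigr)$, so that $\kappa'(u)=1-\frac1\pi\arccos u$. Let $\kappa_j$ be the $j$-fold iterate of $\kappa$, with $\kappa_0(u)=u$. Unrolling the recursion in [1], the NTK of depth $n\ge2$ at two unit vectors with inner product $u$ is
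$$\Theta_n(u)=\frac12\kappa_{n-1}(u)+\frac12\sum_{j=0}^{n-1}\kappa_j(u)\prod_{i=j}^{n-2}\kappa'(\kappa_i(u))=\sum_{m\ge0}c_{n,m}u^m.\tag{2}$$
The Taylor coefficients of $\kappa$, $\kappa'$ and $\Theta_n$ are nonnegative. Moreover $c_{n,0}\ge1/\pi$, $c_{n,1}>0$ and $\Theta_n(1)=\frac{n+1}2$. We denote by $\mathcal H$ the RKHS of this kernel on the unit sphere of $\mathbb R^{2d}$.

Let $H$ be the kernel matrix of the $2T$ points $(x_t,0),(0,x_t)$, and let $L_H=\log\det(I+H)$. The complexity $S_{T,n}(h)$ is the least norm of a function in $\mathcal H$ that agrees with $h$ on these points. This equals $\sqrt{\mathbf h^\top H^{-1}\mathbf h}$ when $H$ is invertible, and it also covers repeated inputs. A *linear* target, $\Delta(x)=\langle w,x\rangle$ with $\|w\|\le1$, has norm in $\mathcal H$ at most a constant $S_0\ge1$ that depends only on $n$.

At depth 2, functions in $\mathcal H$ are even up to a linear term, which ties $x$ to $-x$. For $n=2$ only, we therefore assume that inputs have nonnegative inner products.

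**Definition.** A *silent mistake* is a round with $I_t=0$ and $a_t\Delta_t<0$. A sampler is *$(S,k)$-safe* on $x_1,\dots,x_T$ if, for every target with $S_{T,n}(h)\le S$, it makes fewer than $k$ silent mistakes with probability at least $7/8$. The probability is over the labels and the sampler's own randomness. We abbreviate $(S,1)$-safe to *$S$-safe*.

By Lemmas 4 and 8 of [1], their Algorithm 1 is $S$-safe when run with parameter $\sqrt2S$, confidence $\delta\le1/16$ and the prescribed width. Their Appendix A.3 gives the same property for trained weights.

### 2.1 Related work

Safety is the noisy counterpart of reliable learning [21], and is close to KWIK learning [16] and perfect selective classification [12]. It also underlies the analyses in [3, 11, 23].

The closest label lower bounds are those in terms of the star number, due to Hanneke and Yang [13] and Sekhari et al. [23]. They concern worst-case inputs, and our Theorem 5 uses a construction of their type. Theorems 1 and 3 hold on whatever inputs are given. Deb et al. [10] show that certain NTK bandit *upper bounds* can be vacuous, which does not constrain algorithms. Ban et al. [4] state label bounds free of $L_H$ for a related complexity measure. Theorem 4 shows that safe samplers admit no such bounds in terms of $S_{T,n}$.

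For Hölder classes, minimax rates are given in [18, 19], and nearest-neighbor active learning is studied in [15]. Our algorithm combines the bias-plus-deviation test of [18] with the search over radii of [2]. What is new about it is the comparison with all NTK samplers.

The NTK feature map is Hölder continuous with exponent $\frac12$ [7], and its RKHS is essentially that of the Laplace kernel [6, 8]. In high dimension this space is far smaller than a Hölder class, so these facts do not imply that local averaging is optimal. Our perturbations are built from the high-degree part of (2). That device comes from work on the smallest NTK eigenvalue [20]. Song [24] found the sharp order of this eigenvalue, the separation divided by $\sqrt{\log T}$, for the shallow ReLU derivative kernel (see also [5]). Bump functions were used for kernel bandit lower bounds in [22], and our change of measure is the standard one [14].

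## 3 Basic Lower Bound

A prediction can be made safe in two elementary ways. One can query it, at cost 1. Or one can spend about $\Delta_s^{-2}$ labels near an input $x_s$, which certifies a whole ball around $x_s$. For $\Lambda>0$ and a set $\mathcal T$ of rounds, the cheapest combination costs
$$G(\Lambda;\mathcal T)=\min_{F\subseteq\mathcal T}\Bigl[\sum_{s\in F}\frac1{\Delta_s^2}+\#\Bigl\{t\in\mathcal T:\ \|x_t-x_s\|>\frac{\Delta_s^2}{\Lambda^2}\ \text{ for all }s\in F\Bigr\}\Bigr].$$
We write $G(\Lambda)=G(\Lambda;[T])$. Our main result is that safe samplers have essentially no third way. Proofs are deferred to the appendix.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for every depth, dimension, input sequence, and target with $S_{T,n}(h)\le S$. Any sampler that is $C_0(\log T)^{1/4}S$-safe on this sequence satisfies, under $h$,*
$$\mathbb E N_T\ \ge\ \frac{G(nS)}{152}.$$

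The sampler may know the whole sequence in advance, and it may be tailored to $h$. The depth enters only through the product $nS$. The bound is matched by the following rule, which uses no network.

> **Algorithm 1: Nearest-Neighbor Selective Sampler.**
>
> **Input:** scale $\Lambda$, confidence $\delta\le1/8$. Set $\ell=\log(2T^3/\delta)$.
>
> **For** $t=1,\dots,T$:
> 1. For $r\ge0$, let $\mathcal Q_t(r)=\{s<t: I_s=1,\ \|x_s-x_t\|\le r\}$. If this set is nonempty, let $\widehat\Delta_t(r)$ be the average of $y_s/2$ over it.
> 2. If some $r$ satisfies $|\widehat\Delta_t(r)|>\Lambda\sqrt r+\sqrt{\ell/|\mathcal Q_t(r)|}$, predict the sign of $\widehat\Delta_t(r)$ and do not query.
> 3. Otherwise predict $+1$ and query $y_t$.

Only the distances to stored points need to be tried as values of $r$.

**Theorem 2.** *Fix an input sequence and a target with $S_{T,n}(h)\le S$, and run Algorithm 1 with $\Lambda=nS$. With probability at least $1-\delta$ it makes no silent mistake and*
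$$N_T\le 22\,\ell\,G(8nS).$$
*On the same event, with $A=L_H\bigl(S^2\sqrt{\log T}+\ell\bigr)$ and an absolute constant $C$, all $\epsilon\in(0,\frac12)$ satisfy*
$$N_T\le T_\epsilon+\frac{CA}{\epsilon^2},\qquad R_T\le2\epsilon T_\epsilon+\frac{CA}{\epsilon}.\tag{3}$$

Apply Theorem 1 with $8S$ in place of $S$. On every instance, Algorithm 1 then uses at most $O(\ell)$ times the expected number of labels of any $8C_0(\log T)^{1/4}S$-safe sampler.

The bounds (3) are those of Lemmas 7 and 9 in [1], with $A$ in place of $L_H(L_H+\log(1/\delta)+S^2)$. They therefore give the same low-noise rates, including (1), with this substitution. Since $L_H\ge\log(1+2Tc_{n,0})$, the quantity $A$ is never larger by more than $O(\sqrt{\log T})$, and it has no term $L_H^2$.

It is remarked in [1] that linear targets at depth 2 give $L_H=O(d\log T)$, and hence the rates of [11]. For $\alpha=1$ this would mean $\widetilde O(T^{2/3})$ labels. The remark fails, although the theorems of [1] do not depend on it.

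**Corollary 1.** *Fix $n,d\ge2$. Draw the inputs uniformly from the cap $\{x:\langle x,e_1\rangle\ge1/\sqrt2\}$ and let $\Delta(x)=\langle x,e_2\rangle/2$, so that $\alpha=1$. Fix any $S>\|h\|_{\mathcal H}$. A sampler that is $S$-safe on the drawn sequence with probability at least $1/2$ has*
$$\mathbb EN_T=\Omega\bigl(T^{1-\frac1{2d}}/(\log T)^{1/4}\bigr).$$
*The exponent is exact, since $\mathbb E\,G(8nS)=O(T^{1-1/(2d)})$.*

So the curse of dimensionality affects the algorithm of [1] itself, and no sharper analysis can remove it.

## 4 Tolerating Mistakes

Theorem 1 degrades gradually when silent mistakes are allowed.

**Theorem 3.** *In the setting of Theorem 1, let $k\ge1$ be an integer and let the sampler be $\bigl(C_0\sqrt k(\log T)^{1/4}S,\ k\bigr)$-safe. Then, for every $\epsilon>0$,*
$$\mathbb EN_T\ \ge\ \frac{G\bigl(nS;\{t:|\Delta_t|\ge\epsilon\}\bigr)}{304\,k}-\frac1{\epsilon^2}.$$

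In high dimension, a small change of scale can change $G$ drastically. It therefore matters whether the factor $\sqrt k(\log T)^{1/4}$ is an artifact of the proof. The next example shows that it is optimal, and so is the factor $1/k$.

**Theorem 4.** *Fix $n$ and $\beta\in(0,1)$. There are $c,C>0$ such that, for all large $T$, there is a finite input space $\mathcal X$ with the following property. Let the inputs be uniform on $\mathcal X$, let all labels be $+1$ (a linear target on $\mathcal X$), and let $1\le k\le T^c$. With safety required on all sequences in $\mathcal X$:*

1. *Every $\bigl(C\sqrt k(\log T)^{1/4},k\bigr)$-safe sampler has $\mathbb EN_T\ge cT/k$.*
2. *Some $\bigl(c\sqrt k(\log T)^{1/4},k\bigr)$-safe sampler has $\mathbb EN_T\le T^\beta+3$.*
3. *Some $(\infty,k)$-safe sampler has $\mathbb EN_T\le5T/k$.*

For $k=1$, the cost of safety on this instance jumps from at most $T^\beta+3$ to $\Omega(T)$ as $S$ crosses $\Theta((\log T)^{1/4})$.

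We finally return to (1). Here the marginal distribution is known to the sampler, and its guarantee need only hold over the i.i.d. draw.

**Theorem 5.** *For each depth $n$ there is a constant $C$ such that the following holds. Let $\alpha>0$, $S\ge C$, $L\ge C\log T$ and $LS^2\le8^{-(\alpha+2)}T$. There is a finite family of distributions with a common marginal such that:*

- *Each has low noise with exponent $\alpha$ and $c=1$, has $S_{T,n}(h)\le S$, and has $L_H\le L$ with probability at least $1-1/T$.*
- *If, under each of them, a sampler makes fewer than $\frac18\bigl(T/(LS^2)\bigr)^{2/(\alpha+2)}$ silent mistakes with probability at least $7/8$, then under one of them*
$$\mathbb EN_T\ \ge\ C^{-1}(LS^2)^{\frac\alpha{\alpha+2}}\,T^{\frac2{\alpha+2}}.$$

When $S^2\ge L$, the bound (1) is thus optimal up to a constant for safe samplers. When $S^2<L$, it can be improved to the bound given by (3), which is optimal up to a logarithm.

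## 5 Conclusions and Open Questions

For samplers that certify their unqueried predictions, the label complexity of NTK active learning is a covering cost of the inputs. Compared with nearest neighbors, the network is worth a factor $O((\log T)^{1/4})$ in $S$ and a logarithm in the labels, and the first factor is attained.

Our lower bounds concern labels and require some control of silent mistakes. They do not rule out that the network predicts better on queried rounds. They also do not cover the model selection algorithm of [1], which is not claimed to be safe. We leave two questions open.

1. How much of the factor $\ell$ in Theorem 2 is necessary for a sampler that does not know the sequence in advance?
2. For smooth activations the coefficients in (2) decay faster, and our perturbations become expensive. What replaces $G$ for such kernels?

## A Appendix

Sections A.1 and A.2 prove the results stated above. Section A.3 extends Theorem 1 to a weaker notion of safety. The estimates on the kernel (Lemmas 4 and 5) are in Section A.4. Throughout, $\tau=1/(16T^2)$.

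### A.1 Proofs for Section 3

For an input set $\mathcal X$, let $S_{\mathcal X}(h)$ be the supremum of $S_{T,n}(h)$ over sequences in $\mathcal X$. In this section we use $\mathcal X=\{x_1,\dots,x_T\}$, for which $S_{\mathcal X}=S_{T,n}$. If $S_{\mathcal X}(h)\le S$ and $\Lambda=nS$, then
$$|\Delta(x)-\Delta(x')|\le\Lambda\sqrt{\|x-x'\|}\ \text{ on }\mathcal X,\qquad \Lambda^2\ge n/3.\tag{4}$$
The first bound holds because, by Lemma 4, the squared distance between the two feature vectors is at most $n^2\|x-x'\|$. The second holds because $h$ takes a value of at least $\frac12$, so that $S^2\Theta_n(1)\ge\frac14$.

Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between labels with margins $a$ and $b$. It increases as $b$ moves away from $a$, and it is at most $(a-b)^2/(\frac14-b^2)$.

The first lemma flips the Bayes label at chosen points while changing almost nothing away from them.

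**Lemma 1.** *Let $z_1,\dots,z_p\in\mathcal X$, with $p\le T$, have nonzero margins whose absolute values are within a factor $T$ of each other. Let $0<r_i\le1/n$ be such that the balls $B_i=\{x\in\mathcal X:\|x-z_i\|\le r_i\}$ are disjoint and $|\Delta-\Delta(z_i)|\le|\Delta(z_i)|/4$ on $B_i$. Then there is a target $h'$ on $\mathcal X$, with margin $\Delta'$, such that:*

- *(a) $\Delta'(z_i)\Delta(z_i)<0$ for all $i$;*
- *(b) $\mathrm{kl}(\Delta(x),\Delta'(x))\le37\sum_i\Delta(z_i)^2\,\mathbf 1\{x\in B_i\}+\frac1{4T}$ for all $x\in\mathcal X$;*
- *(c) $S_{\mathcal X}(h')\le S_{\mathcal X}(h)+\frac Cn(\log T)^{1/4}\bigl(\sum_i\Delta(z_i)^2/r_i\bigr)^{1/2}$, with $C$ absolute.*

*Proof.* With the functions $b_r$ of Lemma 5 and $\eta=1/(8T)$, put
$$\Psi(v)=\frac32\sum_i\Delta(z_i)\Bigl(b_{r_i}(\langle v,(z_i,0)\rangle)-b_{r_i}(\langle v,(0,z_i)\rangle)\Bigr),\qquad h'=(1-\eta)(h-\Psi)+\frac\eta2 .$$
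Since $\Psi((x,0))=-\Psi((0,x))$, the values $h'((x,0))$ and $h'((0,x))$ sum to one.

Swapping the two halves of $v$ is an isometry of $\mathcal H$ that turns $h$ into $1-h$. By the triangle inequality, the constant $\frac12$ therefore has complexity at most $S_{\mathcal X}(h)$. Hence $S_{\mathcal X}(h')\le S_{\mathcal X}(h)+\|\Psi\|_{\mathcal H}$. The $2p$ centers in $\Psi$ are separated as Lemma 5 requires, and (c) follows.

Define $\widetilde\Delta(x)=\Delta(x)-\frac32\Delta(z_i)\,b_{r_i}(\langle x,z_i\rangle)$ on $B_i$, and $\widetilde\Delta=\Delta$ outside the balls. Then $\Delta'=(1-\eta)(\widetilde\Delta+\xi)$, where
$$|\xi|\le\frac32\tau\sum_j|\Delta(z_j)|\le\min\Bigl\{\frac\eta2,\ \frac3{32}\min_i|\Delta(z_i)|\Bigr\}.$$
As $\widetilde\Delta(z_i)=-\Delta(z_i)/2$, we get (a). We also get
$$\tfrac12\pm\Delta'\ \ge\ (1-\eta)\bigl(\tfrac12\pm\widetilde\Delta\bigr).\tag{5}$$

Suppose $\Delta(z_i)>0$; the other case is symmetric. On $B_i$ we have $-\frac34\Delta(z_i)\le\widetilde\Delta\le\Delta\le\frac54\Delta(z_i)$. In particular $|\widetilde\Delta|\le\frac12$, so by (5) the values of $h'$ are probabilities. Moreover, on $B_i$,
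$$\mathrm{kl}(\Delta,\widetilde\Delta)\le\mathrm{kl}\bigl(\Delta,-\tfrac34\Delta(z_i)\bigr)\le\frac{4\Delta(z_i)^2}{1/4-9/64}\le37\Delta(z_i)^2 .$$
By (5), replacing $\widetilde\Delta$ with $\Delta'$ adds at most $\log\frac1{1-\eta}\le2\eta$ to the divergence at any point. This proves (b). ∎

Let $q_t$ be the probability that round $t$ is queried under $h$.

**Lemma 2.** *Let a sampler be $(S',k)$-safe. Let $h$ and $h'$ have complexity at most $S'$, and margins of opposite signs on a set $V$ of $2k-1$ rounds. Then*
$$\sum_{t\in V}q_t\ge\frac14\qquad\text{or}\qquad\sum_{t=1}^Tq_t\,\mathrm{kl}(\Delta_t,\Delta'_t)\ge\frac12 .$$

*Proof.* Suppose the first inequality fails. Let $\mathcal A$ be the event that at least $k$ rounds of $V$ are unqueried and predicted as $\operatorname{sign}\Delta_t$.

Under $h$, no round of $V$ is queried with probability at least $\frac34$, and there are fewer than $k$ silent mistakes with probability at least $\frac78$. Hence $\mathbb P_h(\mathcal A)\ge\frac58$. Under $h'$ the event $\mathcal A$ implies $k$ silent mistakes, so $\mathbb P_{h'}(\mathcal A)\le\frac18$.

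By Pinsker's inequality, the divergence between the two laws of the transcript is at least $\frac12$. By the chain rule, it equals the second sum. ∎

**Lemma 3.** *Let $S_{T,n}(h)\le S$, and let the sampler be $(C_0\sqrt k(\log T)^{1/4}S,k)$-safe for a large enough absolute constant $C_0$. Let $\mathcal T$ be a set of rounds with $|\Delta_t|\ge\epsilon>0$, where $k=1$ or $\epsilon\ge1/T$. Then*
$$G(nS;\mathcal T)\le152(2k-1)\,\mathbb EN_T+(2k-2)/\epsilon^2 .$$

*Proof.* Put $\Lambda=nS$, $p=2k-1$ and $N=\mathbb EN_T$. Let $B_t\subseteq\mathcal X$ be the ball of radius $r_t=\Delta_t^2/(16\Lambda^2)$ around $x_t$, and let $Q(B)=\sum_{s:x_s\in B}q_s$. By (4), $r_t\le1/n$ and $|\Delta-\Delta_t|\le|\Delta_t|/4$ on $B_t$.

If $B_t$ meets $B_s$, then $|\Delta_t|\le\frac53|\Delta_s|$, and so $\|x_t-x_s\|\le r_t+r_s\le\Delta_s^2/\Lambda^2$. Consequently, in any set of rounds, a maximal subset with disjoint balls covers the whole set in the sense of $G$. We divide $\mathcal T$ into three groups.

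*Rounds with $q_t\ge1/(4p)$.* There are at most $4pN$ of these. We pay at most 1 for each.

*Other rounds with $Q(B_t)\ge1/(148p\Delta_t^2)$.* Let $F$ be a maximal subset with disjoint balls. Its cost is $\sum_{s\in F}\Delta_s^{-2}\le148p\sum_{s\in F}Q(B_s)\le148pN$.

*The remaining rounds.* Let $F'$ be a maximal subset with disjoint balls. Suppose it contains a set $V$ of $p$ rounds, and apply Lemma 1 to their inputs. The resulting $h'$ has complexity at most
$$S+4C\sqrt p\,(\log T)^{1/4}S\le C_0\sqrt k(\log T)^{1/4}S.$$
However, $\sum_{t\in V}q_t<\frac14$ and
$$\sum_tq_t\,\mathrm{kl}(\Delta_t,\Delta_t')\le37\sum_{s\in V}\Delta_s^2Q(B_s)+\frac14<\frac12 .$$
This contradicts Lemma 2. Hence $|F'|\le p-1$, and $F'$ costs at most $(p-1)/\epsilon^2$.

Using $F\cup F'$ in the definition of $G$ proves the lemma. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $k=1$, $\mathcal T=[T]$ and $\epsilon=\min_t|\Delta_t|$. ∎

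**Proof of Theorem 2.** There are at most $T^2$ index sets of the form $\{s:\|x_s-x_t\|\le r\}$. In each, list the queried rounds in time order. The variables $y_s/2-\Delta_s$ along this list, padded with zeros, are martingale differences with range of length at most one. By the Azuma–Hoeffding inequality, the sum of the first $j$ exceeds $\sqrt{j\ell}$ in absolute value with probability at most $2e^{-2\ell}$. A union bound and (4) give, with probability at least $1-\delta$,
$$|\widehat\Delta_t(r)-\Delta_t|\le\Lambda\sqrt r+\sqrt{\ell/|\mathcal Q_t(r)|}\qquad\text{for all }t,r .$$
We work on this event, on which there is no silent mistake. If $r=\Delta_t^2/(16\Lambda^2)$ and $|\mathcal Q_t(r)|>16\ell/\Delta_t^2$, then the right-hand side is below $|\Delta_t|/2$ and the test in step 2 succeeds. Thus
$$I_t=1\quad\Longrightarrow\quad\bigl|\mathcal Q_t\bigl(\Delta_t^2/(16\Lambda^2)\bigr)\bigr|\le16\ell/\Delta_t^2 .\tag{6}$$

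*The covering bound.* Consider the ball of radius $\Delta_s^2/(64\Lambda^2)$ around $x_s$. Every round $t$ in it has $|\Delta_t|\ge\frac78|\Delta_s|$, so its diameter is at most $\Delta_t^2/(16\Lambda^2)$. Applying (6) to its last queried round shows that it receives at most $22\ell/\Delta_s^2$ queries. Summing over an optimal $F$ and adding the uncovered rounds gives $N_T\le22\ell\,G(8\Lambda)$.

*The bounds (3).* Let $V$ be the set of queried rounds with $|\Delta_t|>\epsilon$, and let $r=\epsilon^2/(32\Lambda^2)\le1/n$. By (6), any ball of radius $r$ contains at most $1+16\ell/\epsilon^2$ rounds of $V$.

Let $\phi_t\in\mathcal H$ be the feature vector of $(x_t,0)$. Let $H_V$ be the Gram matrix of $(\phi_t)_{t\in V}$, a principal submatrix of $H$, and let $Z=I+\sum_{t\in V}\phi_t\otimes\phi_t$. Since $\log(1+x)\ge x/(1+x)$,
$$L_H\ge\log\det(I+H_V)\ge\operatorname{tr}\bigl(H_V(I+H_V)^{-1}\bigr)=\sum_{t\in V}\langle\phi_t,Z^{-1}\phi_t\rangle .$$
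For $g=b_r(\langle\cdot,(x_t,0)\rangle)$, Cauchy–Schwarz gives $1=\langle g,\phi_t\rangle^2\le\langle\phi_t,Z^{-1}\phi_t\rangle\langle g,Zg\rangle$. By Lemma 5,
$$\langle g,Zg\rangle\le\|g\|_{\mathcal H}^2+1+\frac{16\ell}{\epsilon^2}+T\tau^2=O\Bigl(\frac{S^2\sqrt{\log T}+\ell}{\epsilon^2}\Bigr).$$
Hence $|V|=O(A/\epsilon^2)$ for every $\epsilon$, which is the label bound.

Regret arises only on queried rounds. Those with $2^j\epsilon<|\Delta_t|\le2^{j+1}\epsilon$ contribute $O(A/(2^j\epsilon))$, and those with $|\Delta_t|\le\epsilon$ contribute at most $2\epsilon T_\epsilon$. Summing over $j\ge0$ completes the proof. ∎

**Proof of Corollary 1.** For constants $c_1,C_1$ chosen below, put
$$\epsilon=c_1\bigl(T(\log T)^{(d-1)/2}\bigr)^{-1/(2d)},\qquad r=C_1\epsilon^2\sqrt{\log T}.$$
Call round $t$ *exposed* if $\epsilon/2\le|\Delta_t|\le\epsilon$ and fewer than $1/(148\epsilon^2)$ rounds lie within distance $r$ of $x_t$.

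For large $T$ we have $r\le\min\{1/n,\epsilon/4\}$. Since $\Delta$ is $\frac12$-Lipschitz, Lemma 1 applies to an exposed round with $p=1$ and radius $r$. The complexity rises by at most $C/(n\sqrt{C_1})$, which is below $S-\|h\|_{\mathcal H}$ for large $C_1$. The divergence in Lemma 2 is below $\frac12$. So $q_t\ge\frac14$ for every exposed round, whenever the sampler is safe on the sequence.

The number of rounds with $\epsilon/2\le|\Delta_t|\le\epsilon$ is binomial with mean $\mu=\Theta(T\epsilon)$, so it exceeds $\mu/2$ with probability $1-o(1)$. Given $x_t$, the expected number of other rounds within distance $r$ is $O(Tr^{d-1})=O(C_1^{d-1}c_1^{2d}/\epsilon^2)$. For small $c_1$, each round in the band therefore fails to be exposed with probability at most $1/16$. By Markov's inequality, at most $\mu/4$ of them fail with probability at least $3/4$.

With probability at least $1/4-o(1)$, then, the sampler is safe and $\mu/4$ rounds are exposed. This gives $\mathbb EN_T=\Omega(T\epsilon)$.

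To bound $G$, leave the rounds with $|\Delta_t|\le\epsilon_0=T^{-1/(2d)}$ uncovered. For each $\epsilon=2^j\epsilon_0$, split the band $\{\epsilon<|\Delta|\le2\epsilon\}$ into $O(\epsilon^{3-2d})$ sets of diameter $\epsilon^2/(8nS)^2$, and take one round from each occupied set. The expected cost is $O(T\epsilon_0+\epsilon_0^{1-2d})=O(T^{1-1/(2d)})$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 3.** If $\epsilon<1/T$, the claimed bound is negative because $G\le T$. Otherwise it follows by rearranging Lemma 3. ∎

**Proof of Theorem 4.** Let $D=\lceil24\log T\rceil$ and
$$\mathcal X=\bigl\{x_\sigma=(1,\sigma/\sqrt D)/\sqrt2:\ \sigma\in\{\pm1\}^D\bigr\}.$$
The inner products $u=\frac12(1+\langle\sigma,\sigma'\rangle/D)$ lie in $[0,1]$. The target $\Delta\equiv\frac12$ is linear, so its complexity is at most $S_0$. By Hoeffding's inequality, two random inputs have $u>\frac34$ with probability at most $e^{-D/8}\le T^{-3}$. So with probability at least $1-1/T$, all pairs in the sample have $u\le\frac34$.

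*Part 1.* On this event all pairwise distances are at least $1/\sqrt2$. A center costs 4 and covers only itself, so $G(nS_0)=T$. Apply Theorem 3 with $\epsilon=\frac12$.

*Part 2.* We use a certified version of the low-degree algorithm [17]. Let $\chi_U$, for $U\subseteq[D]$, be the Walsh characters. Each power $u^m$ is a nonnegative combination of the products $\chi_U(\sigma)\chi_U(\sigma')$ with $|U|\le m$. Hence $\Theta_n(u)=\langle\phi(\sigma),\phi(\sigma')\rangle$, where $\phi(\sigma)=(\sqrt{\mu_U}\chi_U(\sigma))_U$ for some $\mu_U\ge0$.

Let $J=\lfloor\gamma D\rfloor$, with $\gamma>0$ so small that at most $T^{\beta/4}$ sets have $|U|\le J$. Let $P$ be the projection onto these coordinates.

The sampler always predicts $+1$, and queries the first $N_0=\lceil T^\beta\rceil$ rounds. For $t>N_0$ and $s\le N_0$, it sets
$$w_{t,s}=\frac1{N_0}\sum_{|U|\le J}\chi_U(\sigma_t)\chi_U(\sigma_s),\qquad\text{so that}\quad|w_{t,s}|\le\frac{T^{\beta/4}}{N_0}.$$
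It skips round $t$ exactly when the following three conditions hold:

- (i) $\|\sum_sw_{t,s}\phi(\sigma_s)-P\phi(\sigma_t)\|\le T^{-\beta/8}$;
- (ii) $\sum_sw_{t,s}\mathbf 1\{y_s=1\}\ge\frac78$;
- (iii) $\langle x_t,x_{t'}\rangle\le\frac34$ for all $t'<t$.

We first count labels. Given $\sigma_t$, the sums in (i) and (ii) have i.i.d. terms of norm $O(T^{\beta/4}/N_0)$. Their means are $P\phi(\sigma_t)$ and $1$, and their expected deviations are $O(T^{-\beta/4})$. By McDiarmid's inequality, each of (i) and (ii) fails with probability $\exp(-\Omega(T^{\beta/4}))$. So with probability at least $1-2/T$ no round after $N_0$ is queried, and $\mathbb EN_T\le T^\beta+3$.

For safety, fix any sequence in $\mathcal X$ and any target of complexity at most $S=c\sqrt k(\log T)^{1/4}$. Then $h((x_t,0))=\langle\theta,\phi(\sigma_t)\rangle$ for some $\theta$ with $\|\theta\|\le S$. For small $c$ we have $S\le T^{\beta/8}/8$. By Hoeffding's inequality, with probability at least $1-1/T$ all the sums in (ii) are within $\frac18$ of their means.

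On that event, (i) and (ii) give $\langle\theta,P\phi(\sigma_t)\rangle\ge\frac58$ on every skipped round. A silent mistake therefore requires
$$|\langle\theta,(I-P)\phi(\sigma_t)\rangle|\ge\tfrac18.$$

Suppose there are $k$ silent mistakes. The Gram matrix of their vectors $(I-P)\phi(\sigma_t)$ is dominated by that of the kernel $\sum_{m>J}c_{n,m}u^m$. With $W_n$ as in Lemma 4, the latter has diagonal entries $W_n(J+1)$. By (iii), its off-diagonal entries lie in $[0,(3/4)^JW_n(J+1)]$. For small $c$ we have $k\le T^c\le(4/3)^J$, so its operator norm is at most $2W_n(J+1)\le3n^2/\sqrt J$. Thus
$$\frac k{64}\le\frac{3n^2S^2}{\sqrt J}=3n^2c^2k\sqrt{\frac{\log T}J},$$
which is false for small $c$.

*Part 3.* Always predict $+1$. Query each round independently with probability $\min\{1,5/k\}$, and query every round once a label $-1$ has been seen. On our instance $\mathbb EN_T\le5T/k$.

For $k\le5$ every round is queried. For $k>5$ and any target, making $k$ silent mistakes requires that none of the first $k$ rounds with $\Delta_t<0$ reveals a label $-1$. This has probability at most $(1-\frac5{2k})^k<\frac18$. ∎

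**Proof of Theorem 5.** We choose a large $C_2$, then a small $c_2\le1$, then a large $C$, all depending only on $n$. Let $K$ be the largest even integer at most $c_2LS^2$. Then $K\ge\max\{c_2LS^2/2,\ \log T\}$. Put
$$\epsilon=(K/T)^{1/(\alpha+2)}\le\tfrac18,\qquad\rho=C_2\epsilon^2/S^2\le\tfrac1{4n}.$$

*The family.* Let $e_0,\dots,e_{K+1}$ be orthonormal. The marginal gives mass $\epsilon^\alpha/K$ to each point $z_i=\sqrt{1-\rho^2}\,e_0+\rho e_i$ with $i\in[K]$, and the remaining mass to $e_{K+1}$. Each $z_i$ thus appears $1/\epsilon^2$ times on average. The base target has margin $\epsilon$ at every $z_i$ and margin $\frac12$ at $e_{K+1}$. It is linear, so its complexity is at most $S_0\le S/2$.

Split $[K]$ into pairs. For each pair $(i,j)$, define an alternative target by changing the margin to $-\epsilon$ at $z_i$ and to $3\epsilon$ at $z_j$. All these targets satisfy the low-noise condition.

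To bound their complexity, let $\omega=\Theta_n(1)-\Theta_n(1-\rho^2)$, which is at least $n^2\rho/64$ by Lemma 4. Consider
$$g=\Theta_n(\langle\cdot,(z_j,0)\rangle)-\Theta_n(\langle\cdot,(z_i,0)\rangle).$$
This function has squared norm $2\omega$. It equals $\omega$ at $(z_j,0)$ and $-\omega$ at $(z_i,0)$, and it vanishes at all other points $(x,0),(0,x)$ with $x$ in the support. The alternative is obtained by adding $2\epsilon g/\omega$ and subtracting its mirror image. This raises the complexity by at most $4\epsilon\sqrt{2/\omega}=O(S/\sqrt{C_2})\le S/2$.

*The log-determinant.* By a Chernoff bound, with probability at least $1-1/T$ at most $2K/\epsilon^2$ rounds fall on the points $z_i$. Project all feature vectors onto the span of the four that belong to $e_0$ and $e_{K+1}$. This writes $H=H_1+H_2$, with both matrices positive semidefinite and $H_1$ of rank at most 4. Since $\|z_i-e_0\|\le\sqrt2\rho$, Lemma 4 gives $\operatorname{tr}H_2\le(4K/\epsilon^2)\sqrt2n^2\rho$. Therefore
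$$L_H\le\log\det(I+H_1)+\operatorname{tr}H_2\le4\log(1+(n+1)T)+6n^2C_2c_2L\le L .$$

*The lower bound.* Let $k$ be the mistake threshold in the statement, so that $k\le1/(8\epsilon^2)$. Suppose that $\mathbb EN_T<K/(200\epsilon^2)$ under the base target. Then some pair $(i,j)$ receives fewer than $1/(100\epsilon^2)$ queries in expectation.

The point $z_i$ appears at least $1/(2\epsilon^2)$ times with probability at least $1-e^{-8}$. It is queried at most $1/(4\epsilon^2)$ times with probability at least $0.96$. So with probability at least $\frac34$, it appears unqueried at least $2k$ times.

Let $\mathcal A$ be the event that at least $k$ unqueried appearances of $z_i$ are predicted $+1$. Its probability is at least $\frac58$ under the base target and at most $\frac18$ under the alternative for $(i,j)$. By Pinsker's inequality, the transcripts have divergence at least $\frac12$. But only labels at $z_i$ and $z_j$ contribute, each at most $37\epsilon^2$, so the divergence is at most $0.37$. This contradiction shows that
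$$\mathbb EN_T\ge\frac K{200\epsilon^2}=\frac1{200}K^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}}\ge\frac{c_2}{400}(LS^2)^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}}.\qquad∎$$

### A.3 Extension to safety over i.i.d. samples

Theorem 1 assumes safety conditionally on the inputs. A population version holds when safety is required only on average over an i.i.d. sample.

**Theorem 6.** *Suppose that, for every marginal on $\mathcal X$ and every target $g$ with $S_{\mathcal X}(g)\le C_0(\log T)^{1/4}S$, a sampler makes no silent mistake on an i.i.d. sample with probability at least $23/24$. Then, for every marginal $\mathcal D_{\mathcal X}$ and every target with $S_{\mathcal X}(h)\le S$ and $\Delta\ne0$ almost surely,*
$$\mathbb EN_T\ge\frac1{152}\inf_{F\subseteq\mathcal X\text{ finite}}\Bigl[\sum_{z\in F}\frac1{\Delta(z)^2}+T\,\mathcal D_{\mathcal X}\Bigl\{x:\|x-z\|>\frac{\Delta(z)^2}{(nS)^2}\text{ for all }z\in F\Bigr\}\Bigr].$$

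*Proof.* Fix $z$ with $\Delta(z)\ne0$, and consider the following experiment. Draw $t$ uniformly from $[T]$, run the sampler on $t-1$ inputs from $\mathcal D_{\mathcal X}$, and then present $z$.

We claim that, under any target covered by the hypothesis, the last round is a silent mistake with probability at most $e/24<\frac18$. Indeed, consider the mixture marginal that draws from $\mathcal D_{\mathcal X}$ with probability $1-1/T$ and outputs $z$ otherwise. The events "the second component is first used in round $t$" are disjoint, and each has probability at least $1/(eT)$. Conditionally on the $t$-th event, the first $t$ rounds are distributed as in the experiment. Safety under the mixture gives the claim.

Let $q(z)$ be the probability that the last round is queried under $h$. Let $Q(B)$ be the expected number of queried inputs in $B$ in an ordinary run. Then
$$\mathbb EN_T=Q(\mathcal X)=T\int q\,d\mathcal D_{\mathcal X}.$$
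Apply Lemma 1 to the ball $B_z$ of radius $\Delta(z)^2/(4nS)^2$. The laws of the experiment under $h$ and $h'$ have divergence at most $37\Delta(z)^2Q(B_z)+\frac14$. The argument of Lemma 2 then gives
$$q(z)\ge\tfrac14\qquad\text{or}\qquad Q(B_z)\ge1/(148\Delta(z)^2).$$

Points of the first kind have mass at most $4\,\mathbb EN_T/T$. Among points of the second kind, any family with disjoint balls has $\sum_z\Delta(z)^{-2}\le148\,\mathbb EN_T$. So a finite maximal family exists, and it covers all of them as in Lemma 3. ∎

### A.4 Ancillary technical lemmas

**Lemma 4.** *Let $u=1-r^2/2$ with $r\in[0,2]$, and let $W_n(M)=\sum_{m\ge M}c_{n,m}$ for integers $M\ge1$. Then:*

- *(a) $\Theta_n(1)-\Theta_n(u)\le n^2r/2$;*
- *(b) $\Theta_n(1)-\Theta_n(u)\ge n^2r/64$ if $r\le1/(2n)$;*
- *(c) $W_n(M)\le\frac32n^2/\sqrt M$;*
- *(d) $W_n(M)\ge n^2/(25000\sqrt M)$ if $M\ge n^2$.*

*Proof.* (a) We have $\kappa(v)\ge v$ for all $v$, and $\arccos u\le\pi r/2$. Hence $1-\kappa_j(u)\le r$ and $\kappa'(\kappa_i(u))\ge1-r/2$. Apply the inequality $1-ab\le(1-a)+(1-b)$, valid for $a\le1$ and $b\in[0,1]$, to each term of (2). This gives the bound $\frac r2\bigl(n+1+\frac{n(n-1)}4\bigr)\le n^2r/2$.

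(b) By convexity, $1-\kappa(v)\ge(1-v)\kappa'(v)$. For $i\le n$ it follows that
$$1-\kappa_i(u)\ge\tfrac{r^2}2(1-\tfrac r2)^i\ge\tfrac38r^2.$$
Since $\arccos v\ge\sqrt{2(1-v)}$, we get $\kappa'(\kappa_i(u))\le1-r/4$. The $j$-th summand in (2) is therefore at most $(1-r/4)^{n-1-j}\le1-(n-1-j)r/8$. Summing gives a gap of at least $n(n-1)r/32\ge n^2r/64$.

(c) Take $u=1-1/M$ in (a), and note that $1-u^m\ge\frac12$ for $m\ge M$.

(d) By (c), $\sum_{m<M}m\,c_{n,m}\le\sum_{j=1}^MW_n(j)\le3n^2\sqrt M$. Take $r=1/(192\sqrt M)$ in (b), and use $1-u^m\le mr^2/2$ for $m<M$. Then
$$\frac{n^2r}{64}\le\frac32n^2r^2\sqrt M+W_n(M)=\frac{n^2r}{128}+W_n(M).\qquad∎$$

**Lemma 5.** *For each $r\in(0,1/n]$ there is a function $b_r$ with $b_r(1)=1$, $0\le b_r\le1$, and $b_r(u)\le\tau$ for $u\le1-r^2/2$, such that the following holds. If $p\le2T$ unit vectors satisfy $\|v_i-v_j\|\ge\min\{r_i,r_j\}$ for $i\ne j$, then for all real $\lambda_i$,*
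$$\Bigl\|\sum_{i=1}^p\lambda_i\,b_{r_i}(\langle\cdot,v_i\rangle)\Bigr\|_{\mathcal H}^2\le\frac{C\sqrt{\log T}}{n^2}\sum_{i=1}^p\frac{\lambda_i^2}{r_i},$$
*with $C$ absolute. For $n=2$, the claims are restricted to $u\ge0$ and $\langle v_i,v_j\rangle\ge0$.*

*Proof.* Let $(n',g)=(n-1,\kappa)$ if $n\ge3$, and $(n',g)=(2,\mathrm{id})$ if $n=2$. For $n\ge3$, equation (2) gives
$$\Theta_n(u)=\Theta_{n-1}(\kappa(u))+\frac u2\prod_{i=0}^{n-2}\kappa'(\kappa_i(u)).$$
In both cases $\Theta_n-\Theta_{n'}\circ g$ has nonnegative Taylor coefficients, so it is a positive semidefinite kernel. The norm in $\mathcal H$ is therefore at most the norm in the RKHS of $\Theta_{n'}\circ g$.

The function $\kappa$ is increasing and convex, with $\kappa(-1)=0$ and $\kappa(1)=1$. So in both cases $0\le g(u)\le\frac{1+u}2\le e^{-(1-u)/2}$ on the relevant range. Put
$$M_r=\lceil4r^{-2}\log(1/\tau)\rceil\ge n^2,\qquad b_r(u)=\frac1{W_{n'}(M_r)}\sum_{m\ge M_r}c_{n',m}\,g(u)^m .$$
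Then $b_r(1)=1$ and $0\le b_r(u)\le e^{-M_r(1-u)/2}$, which proves the pointwise claims.

Let $\varphi$ be a feature map of the kernel $g(\langle v,v'\rangle)$. Then $\bigl(\sqrt{c_{n',m}}\,\varphi(v)^{\otimes m}\bigr)_{m\ge0}$ is a feature map of $\Theta_{n'}\circ g$. Let $w_i$ be obtained from the feature vector of $v_i$ by keeping the blocks $m\ge M_{r_i}$ and dividing by $W_{n'}(M_{r_i})$. This vector represents $b_{r_i}(\langle\cdot,v_i\rangle)$. By Lemma 4(d),
$$\|w_i\|^2=\frac1{W_{n'}(M_{r_i})}=O\Bigl(\frac{\sqrt{\log T}}{n^2r_i}\Bigr).$$
If $i\ne j$ and $r_i\le r_j$, then
$$0\le\langle w_i,w_j\rangle=\frac{b_{r_i}(\langle v_i,v_j\rangle)}{W_{n'}(M_{r_j})}\le\tau\|w_i\|\|w_j\|.$$
Hence $\|\sum_i\lambda_iw_i\|^2\le(1+p\tau)\sum_i\lambda_i^2\|w_i\|^2$. Since $p\tau\le1$, the norm bound follows. ∎
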